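# A Short Proof of the Guarantees for Outward Influence and Cascade Size Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen, Vu and Dinh estimate outward influence and influence spread by combining importance sampling with a variance-adaptive mean estimator, RSA. Their main theorem says that RSA returns an $(\epsilon,\delta)$-estimate of the mean $\mu$ of a variable in $[a,b]$ from $O(\ln(2/\delta)\rho/(\epsilon\mu)^2)$ samples, where $\rho=\max\{\sigma^2,\epsilon\mu(b-a)\}$.

We give a short proof of this theorem for the same algorithm with the same constants. The proof has two components: 1) one Bernstein inequality that holds for all sample sizes at once; and 2) an averaging of that inequality over the random sample size. The accuracy proof needs no overshoot analysis, no confidence bound on the variance estimate, and no cases on the size of the variance. The guarantees for both influence estimators follow by substitution.

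## 1 Introduction

The expected size of a cascade is a basic quantity in the study of diffusion in networks [8]. It is usually estimated by simulation, and the number of simulations needed depends on a mean and a variance that are both unknown. Nguyen et al. [10] address this with the Robust Sampling Algorithm (RSA), which adapts the $\mathcal{AA}$ algorithm of Dagum, Karp, Luby and Ross [3]. RSA computes a rough mean by a stopping rule, estimates the variance, and uses both to choose the final sample size.

The analysis in [10], modeled on [3], certifies these steps one by one. It treats the two tails of the stopping rule separately, correcting each for the overshoot of the last sample. It then shows, in three cases, that the variance estimate is unlikely to be too small. Finally, it applies a tail bound at the resulting sample size. *Does the variance estimate have to be certified at all?*

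In this paper, we show that it does not. The probability of error decays exponentially in the sample size. When the rough mean is accurate, the sample size is at least a sum of independent terms. The averaged error bound therefore factors into a product, and a quadratic Taylor bound controls each factor.

The contributions are the following.

- We prove the RSA theorem of [10, Section 4.2] by this averaging argument (Theorem 2), and deduce both influence estimation theorems of [10, Section 5] (Theorems 3 and 4).
- We obtain the stopping rule theorem of [10, Section 4.1] in a few lines from the same inequality (Theorem 1). The only outside result used is Ville's maximal inequality.
- The proof accounts for rounding and for the reuse of samples between steps. It also avoids a loss of constants in the printed proof (see Section 4.3).

**Organization.** Section 2 gives the definitions and Section 3 the sampler. Section 4 treats mean estimation, and Section 5 applies it to influence. Related work is in Section 6 and the conclusion in Section 7. The proofs of the lemmas and of Theorems 1 and 2 are in the Appendix.

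## 2 Definitions and Notation

**Diffusion model.** Consider a directed graph on $n$ nodes and a nonempty seed set $S$. In the Independent Cascade model, each edge $(u,u')$ is *live* independently with probability $w(u,u')$. We put $w=0$ on non-edges.

**Outward influence.** Let $W$ count the nodes outside $S$ that are reachable from $S$ along live edges. The outward influence is $\mathbb I_{out}(S)=\mathbb E[W]$, and the influence spread is $\mathbb I(S)=|S|+\mathbb E[W]$.

**Estimation.** For $\epsilon,\delta\in(0,1)$, an $(\epsilon,\delta)$-estimate of $\mu$ is a random variable $\hat\mu$ with $\Pr[|\hat\mu-\mu|>\epsilon\mu]\le\delta$.

| Notation | Description |
|---|---|
| $[a,b]$ | known range of the samples, $0\le a\le b$ |
| $\mu,\ \sigma^2$ | unknown mean and variance, $\mu>0$ |
| $\rho$ | $\max\{\sigma^2,\ \epsilon\mu(b-a)\}$ |
| $H_k$ | $X_1+\dots+X_k$ |
| $L,\ \ell$ | $\ln(2/\delta)$ and $\ln(3/\delta)$, so $L\le\ell\le2L$ |
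| $c(\epsilon,\delta)$ | $(2+\frac23\epsilon)L/\epsilon^2$ |
| $\epsilon'$ | $\epsilon-b/\big((b-a)\,c(\epsilon,\delta)\big)$ |
| $\Upsilon$ | $(1+\epsilon)\,c(\epsilon',\delta)\,(b-a)$ |

The last three parameters are those of [10]. We use $\epsilon'$ and $\Upsilon$ only when $b-a\ge\epsilon b$. In that case $\epsilon/4\le\epsilon'<\epsilon$, because $2L>4/3$. Hence

$$c(\epsilon,\delta)<c(\epsilon',\delta)\le16\,c(\epsilon,\delta),\qquad \Upsilon=\Theta\big((b-a)L/\epsilon^2\big).\tag{1}$$

All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

## 3 Importance Sampling of Cascades

Let $u_1,\dots,u_r$ be the out-neighbors of $S$ that lie outside $S$. Node $u_j$ receives a live edge from $S$ with probability $p_j=1-\prod_{u\in S}(1-w(u,u_j))$. Let $A_i$ be the event that $i$ is the least index for which this happens. Then

$$\Pr[A_i]=p_i\prod_{j<i}(1-p_j),\qquad \beta_0:=\sum_i\Pr[A_i]=\Pr[W\ge1].$$

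If $\beta_0=0$, both influences are known exactly, so assume $\beta_0>0$.

> **Algorithm 1: IICP [10].**
> 1. Choose $i$ with probability $\Pr[A_i]/\beta_0$. In the first round, activate $u_i$, and activate each $u_j$ with $j>i$ independently with probability $p_j$.
> 2. Continue the ordinary cascade from these nodes. Return the number $Y$ of active nodes outside $S$.

**Lemma 1.** *We have $1\le Y\le n-|S|$ and $\beta_0\,\mathbb E[Y]=\mathbb I_{out}(S)$.*

## 4 Mean Estimation for Bounded Variables

### 4.1 A Uniform Bernstein Inequality

The following inequality is standard [4, 6]. We include its proof so that none of the work is hidden.

**Lemma 2.** *Let $X_1,X_2,\dots$ lie in an interval of length $1$. Suppose that, given its predecessors, each has mean $\mu$ and variance at most $v$. For all $x,t>0$ and either choice of sign,*

$$\Pr\big[\exists k\ge1:\ \pm(H_k-k\mu)\ge x\max\{k,t\}\big]\le\exp\Big(-\frac{t\,x^2}{2v+2x/3}\Big).$$

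If the interval is $[a,a+1]$ with $a\ge0$, then $v=\mu$ is always allowed. Indeed, conditionally on the predecessors,

$$\mathrm{Var}[X_k]\le\mathbb E[(X_k-a)^2]\le\mathbb E[X_k-a]\le\mu.\tag{2}$$

### 4.2 The Stopping Rule

> **Algorithm 2: GSRA$(\epsilon,\delta)$ [10].**
> 1. If $b-a<\epsilon b$, return $a$.
> 2. Sample until the first time $\tau$ with $H_\tau\ge\Upsilon$. Return $H_\tau/\tau$.

**Theorem 1.** *Let $X_1,X_2,\dots\in[a,b]$ each have mean $\mu>0$ given their predecessors.*

1. *The output of GSRA is within $\epsilon\mu$ of $\mu$ with probability greater than $1-\delta$.*
2. *If Step 2 is run, then $\Pr[\tau\le(1+\epsilon)\Upsilon/\mu]>1-\delta/2$.*

For Part (1), the range $k\le t$ in Lemma 2 prevents the rule from stopping early, and the range $k>t$ makes every later average accurate. Part (2) is included for completeness and is not used below.

### 4.3 The Robust Sampling Algorithm

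RSA reads two independent streams $X_1,X_2,\dots$ and $X'_1,X'_2,\dots$ of i.i.d. samples from one distribution on $[a,b]$. Write $s=\sqrt\epsilon$ and $D_i=(X'_{2i-1}-X'_{2i})^2$.

> **Algorithm 3: RSA$(\epsilon,\delta)$ [10].**
>
> If $b-a<\epsilon b$, return $a$. If $\epsilon\ge1/4$, return GSRA$(\epsilon,\delta)$. Otherwise:
> 1. Let $m$ be the output of GSRA$(s,\delta/3)$ on the first stream.
> 2. Compute
> $$\Upsilon_2=2\,\frac{1+s}{1-s}\,\frac{\ell}{L}\,\Upsilon,\qquad N=\Big\lceil\frac{\epsilon\Upsilon_2}{m}\Big\rceil,\qquad \hat\sigma^2=\frac1{2N}\sum_{i=1}^N D_i,$$
> and $\hat\rho=\max\{\hat\sigma^2,\ \epsilon m(b-a)\}$.
> 3. Return $H_T/T$, where $T=\lceil\Upsilon_2\hat\rho/(m^2(b-a))\rceil$.

This makes two conventions of [10] explicit. Sample sizes are rounded up, and the test $b-a<\epsilon b$ precedes the computation of $\Upsilon$, as it does in GSRA. Step 3 reuses the samples of Step 1.

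**Theorem 2 (Main theorem).** *For every distribution on $[a,b]$ with mean $\mu>0$ and all $\epsilon,\delta\in(0,1)$:*

1. *RSA returns an $(\epsilon,\delta)$-estimate of $\mu$.*
2. *With probability at least $1-\delta$, RSA draws $O\big(L\rho/(\epsilon^2\mu^2)\big)$ samples in total, and their sum is $O\big(L\rho/(\epsilon^2\mu)\big)$.*

By (1), the sample bound is the bound $c'\,\Upsilon\rho/(\mu^2(b-a))$ stated in [10].

**Idea of the proof.** Take $b-a=1$. When $m$ is accurate, $T$ is at least a multiple of $\sum_i(\epsilon\mu+D_i)$. Each term has mean $2\sigma^2+\epsilon\mu$, slightly more than the denominator $2\sigma^2+\frac23\epsilon\mu$ in Lemma 2. So when we average Lemma 2 over the $D_i$, the unknown variance cancels.

**Comparison with the proof in [10].** The last step of that proof applies a tail bound for a fixed sample size, although $T$ depends on the samples being averaged. Moreover, the bounds quoted in that step give an exponent that tends to $\frac34\ell$ as $\epsilon\to0$, whereas $\ell$ is needed. Uniformity in $k$ resolves the first point, and averaging resolves the second.

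## 5 Influence Estimation

### 5.1 Outward Influence

The algorithm SOIEA of [10] runs RSA on independent copies of $Y$ and multiplies the result by $\beta_0$. Put

$$\rho_Y=\max\{\mathrm{Var}[Y],\ \epsilon\,\mathbb I_{out}(S)(n-|S|-1)/\beta_0\}.$$

**Theorem 3.** *SOIEA returns an $(\epsilon,\delta)$-estimate of $\mathbb I_{out}(S)$. With probability at least $1-\delta$, the number of samples and their sum (the observed influence) are respectively*

$$O\Big(\frac{L}{\epsilon^2}\cdot\frac{\rho_Y}{\mathbb I_{out}(S)^2/\beta_0^2}\Big)\quad\text{and}\quad O\Big(\frac{L}{\epsilon^2}\cdot\frac{\rho_Y}{\mathbb I_{out}(S)/\beta_0}\Big).$$

*Proof.* By Lemma 1, Theorem 2 applies with $[a,b]=[1,n-|S|]$ and $\mu=\mathbb I_{out}(S)/\beta_0$. Multiplying by $\beta_0$ preserves relative error. ∎

### 5.2 Influence Spread

The algorithm SIEA of [10] runs RSA on independent copies of $Z=|S|+\beta_0Y$. Put

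$$\rho_Z=\max\{\mathrm{Var}[Z],\ \epsilon\,\mathbb I(S)\beta_0(n-|S|-1)\}.$$

**Theorem 4.** *SIEA returns an $(\epsilon,\delta)$-estimate of $\mathbb I(S)$. With probability at least $1-\delta$, the number of samples and their sum are respectively*

$$O\Big(\frac{L}{\epsilon^2}\cdot\frac{\rho_Z}{\mathbb I(S)^2}\Big)\quad\text{and}\quad O\Big(\frac{L}{\epsilon^2}\cdot\frac{\rho_Z}{\mathbb I(S)}\Big).$$

*Proof.* By Lemma 1, Theorem 2 applies with $[a,b]=[\,|S|+\beta_0,\ |S|+\beta_0(n-|S|)\,]$ and $\mu=\mathbb I(S)$. ∎

**Worst-case cost.** Rescaling (2) gives $\rho\le\mu(b-a)$. In both applications $b-a\le n$ and $\mu\ge1$. So all four bounds are $O(n\ln(2/\delta)/\epsilon^2)$, however small the outward influence is.

## 6 Related Work

The three-step design, the paired variance estimate and the optimal sample bound for $[0,1]$ variables are due to Dagum et al. [3]. The algorithms above and the statements of Lemma 1 and Theorems 1–4 are due to Nguyen et al. [10]. These two papers contain the closest earlier proofs that we know of. X. Chen [2] found a gap in the stopping rule proof of [3] before [10] did, and repaired it with sharper thresholds through a longer analysis. W. Chen [1] pointed out the problem of applying fixed-size bounds at a random sample size in a related influence maximization algorithm.

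Lemma 2 uses the supermartingale method of Ville [12] and Freedman [4]. It is an instance of the line-crossing inequalities that Howard et al. [6] develop systematically. Averaging a conditional error probability over a pilot variance estimate goes back to Stein's two-stage procedure for normal samples [11]. Our contribution is the observation that for RSA this average is bounded by a product in which the variance cancels.

Other estimators monitor a confidence sequence and stop when it is narrow enough. Empirical Bernstein stopping [9] does this at the price of an additional iterated-logarithm term in the sample bound. Hart and Cîrstoiu [5] develop rules tuned to a prescribed accuracy, and Huber [7] gives a two-stage method for Bernoulli means. These works analyze algorithms other than RSA.

## 7 Conclusion

The accuracy of RSA follows from one uniform tail inequality, applied once to the stopping rule and once, in averaged form, to the final estimate. The same inequality bounds the cost. The guarantees for outward influence and influence spread therefore hold with the original constants and with the samples reused.

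## Appendix

### Proof of Lemma 1

The first-round activations of $u_1,\dots,u_r$ depend on disjoint sets of edges. Conditioning on $A_i$ fixes the first $i$ of them. It leaves unchanged the joint law of the remaining ones and of the edges that start outside $S$. So, after choosing $i$, IICP samples $W$ given $A_i$. The events $A_i$ partition $\{W\ge1\}$, so $Y$ has the law of $W$ given $W\ge1$. Both claims follow. ∎

### Proof of Lemma 2

Ville's inequality [12] states that a nonnegative supermartingale with $Q_0=1$ satisfies $\Pr[\exists k:Q_k\ge z]\le1/z$ for every $z>0$.

The case $v=0$ is trivial. Otherwise let $\lambda=x/(v+x/3)<3$ and $\xi_k=\pm(X_k-\mu)\in[-1,1]$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,

$$\mathbb E[e^{\lambda\xi_k}\mid X_1,\dots,X_{k-1}]\le1+v\sum_{j\ge2}\frac{\lambda^j}{j!}\le1+\frac{v\lambda^2}{2(1-\lambda/3)}=1+\frac{\lambda x}2\le e^{\lambda x/2}.$$

Thus $Q_k=\exp\big(\lambda(\xi_1+\dots+\xi_k-kx/2)\big)$ is a supermartingale. If $\xi_1+\dots+\xi_k\ge x\max\{k,t\}\ge x(k+t)/2$, then $Q_k\ge e^{\lambda xt/2}$. Ville's inequality gives the claim. ∎

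### Normalization for Theorems 1 and 2

If $b-a<\epsilon b$, no samples are drawn, and the output is accurate because $(1-\epsilon)\mu\le(1-\epsilon)b<a\le\mu$.

Otherwise, divide $a$, $b$ and all samples by $b-a$. This changes no sample size and no relative error, and the claimed bounds scale accordingly. We therefore assume that

$$b-a=1\quad\text{and}\quad\epsilon b\le1.$$

Letting $t\to\infty$ in Lemma 2 with $x=\mu/2$ shows that GSRA stops almost surely.

### Proof of Theorem 1

**[Part (1)]** Apply Lemma 2 with $v=\mu$, $x=\epsilon\mu$ and $t=\Upsilon/((1+\epsilon)\mu)$. Its exponent is $L\,c(\epsilon',\delta)/c(\epsilon,\delta)>L$. So with probability greater than $1-\delta$,

$$|H_k-k\mu|<\epsilon\mu\max\{k,t\}\quad\text{for all }k.$$

For $k\le t$, this gives $H_k<(1+\epsilon)\mu t=\Upsilon$. Hence $\tau>t$, and taking $k=\tau$ gives $|H_\tau/\tau-\mu|<\epsilon\mu$.

**[Part (2)]** Now take $v=\mu$, $x=\epsilon'\mu/(1+\epsilon)$ and $t=(1+\epsilon)\Upsilon/\mu$. Note that $(\epsilon-\epsilon')\Upsilon=b\Upsilon/c(\epsilon,\delta)\ge\mu$. If $\tau>t$, then $k=\lfloor t\rfloor$ has $H_k<\Upsilon$, so

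$$k\mu-H_k>\epsilon\Upsilon-\mu\ge\epsilon'\Upsilon=xt.$$

Since $tx^2=(2+\frac23\epsilon')\mu L>(2v+\frac23x)L$, Lemma 2 shows that this has probability less than $\delta/2$. ∎

### Proof of Theorem 2

**[Part (1)]** For $\epsilon\ge1/4$, this is Theorem 1(1). Let $\epsilon<1/4$, and put $x=\epsilon\mu$ and $q=4(1+s)$. By Theorem 1(1), the event $G=\{|m-\mu|\le s\mu\}$ fails with probability at most $\delta/3$.

*The sample size is at least an independent sum.* From $\Upsilon\ge2L/\epsilon^2$, $1/(1-s)\ge1+s$ and $\epsilon m\le\epsilon b\le1$, we get

$$\frac{\epsilon\Upsilon_2}{m}\ge\frac{4(1+s)^2\ell}{\epsilon m}\ge4.\tag{3}$$

Since $N$ is the ceiling of the left side, $\epsilon\Upsilon_2/m\ge3N/4$. A maximum is at least a weighted average, so $\hat\rho\ge(\epsilon m+2\hat\sigma^2)/3$. Therefore

$$T\ge\frac{\epsilon\Upsilon_2}{m}\cdot\frac{\hat\rho}{\epsilon m}\ge\frac14\sum_{i=1}^N\Big(1+\frac{D_i}{\epsilon m}\Big).$$

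On $G$ we have $\epsilon m\le(1+s)x$. So on $G$, (3) gives $N\ge K:=\lceil q\ell/x\rceil$, and

$$T\ge U:=\frac1{qx}\sum_{i=1}^K(x+D_i).$$

*Averaging.* The number $K$ is deterministic, so $U$ is independent of the first stream. If $G$ holds and the output is inaccurate, then $|H_k-k\mu|>xk$ for some $k\ge U$, namely $k=T$. Put $d=2\sigma^2+2x/3$ and $\theta=x/(qd)$. Conditioning on $U$ and applying Lemma 2 with $v=\sigma^2$ and $t=U$ gives

$$\Pr\big[G\text{ and }|H_T/T-\mu|>x\big]\le2\,\mathbb E\big[e^{-Ux^2/d}\big]=2\Big(\mathbb E\big[e^{-\theta(x+D_1)}\big]\Big)^K.\tag{4}$$

Since $D_1\in[0,1]$, we have $\mathbb E[D_1^2]\le\mathbb E[D_1]=2\sigma^2$. Also $2\sigma^2\theta\le x/q\le x/3$. Using $e^{-z}\le1-z+z^2$ for $z\ge0$,

$$\mathbb E\big[e^{-\theta(x+D_1)}\big]\le e^{-\theta x}\big(1-2\sigma^2\theta+\theta x/3\big)\le e^{-\theta d}=e^{-x/q}.$$

So (4) is at most $2e^{-Kx/q}\le2e^{-\ell}=2\delta/3$. Adding the probability that $G$ fails proves Part (1).

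**[Part (2)]** Lemma 2 with $(v,x,t)=(y,y/2,k)$, together with (2), gives the following fact.

> $(*)$ Take $k$ i.i.d. nonnegative variables in an interval of length $1$, with mean at most $y$, where $ky\ge28\ell$. Their average is within $y/2$ of their mean, except with probability at most $2e^{-3\ell}\le\delta/9$.

Let $B=\ell\rho/(\epsilon\mu)^2$, so that $B\ge\ell/(\epsilon\mu)\ge1$. By (1), the threshold in RSA's one call to GSRA is $O(\ell/\epsilon)=O(B\mu)$, whether or not $\epsilon\ge1/4$.

If $\epsilon<1/4$, condition on a first stream for which $G$ holds. This fixes $N$, and $N\rho\ge K\epsilon\mu\ge4\ell$. Apply $(*)$ to $D_1,\dots,D_N$ with $y=7\rho$. Except with probability $\delta/9$, we get $2\hat\sigma^2\le2\sigma^2+7\rho/2$, and hence $\hat\rho\le3\rho$. Since $m\ge\mu/2$ and $\Upsilon_2=O(\ell/\epsilon^2)$, both $2N$ and $T$ are then $O(B)$.

Choose a deterministic integer $M=O(B)$ that exceeds these bounds on $2N$ and $T$, and for which $M\mu$ exceeds both $28\ell$ and twice the GSRA threshold. Apply $(*)$ to each stream with $y=\mu$. Except with probability $2\delta/9$, the first $M$ samples of each stream have a sum in $[M\mu/2,\,3M\mu/2]$. In particular, GSRA stops by time $M$.

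Thus, outside an event of probability at most $\delta/3+\delta/9+2\delta/9<\delta$, RSA reads at most $M$ samples from each stream. It then draws at most $2M=O(B)$ samples, whose sum is at most $3M\mu=O(B\mu)$. Since $\ell\le2L$, this proves Part (2). ∎
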